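# Minimax regression from noisy distances in doubling metric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressors that adapt to the intrinsic dimension of a metric space rely on exact distances. We study the case where each pair of points can be measured only once, with independent noise as large as the diameter of the space. We assume that the measurements have bounded second moments, and that their means are, up to an unknown offset, within a constant factor of the true distances. The learner has $n$ examples, makes $M$ adaptively chosen measurements in training, and measures each query against at most $T$ examples. For Lipschitz regression with bounded outputs, over bounded spaces of Assouad dimension $d$, we show that the minimax excess risk is of order

$$n^{-2/(2+d)}+M^{-2/(4+d)}+T^{-1}$$

for all $n$, $M$ and $T$, with no logarithmic factors. The upper bound is attained in polynomial time, without knowledge of $d$ and without assumptions on the input distribution. Thus the rate known for exact distances survives the noise, but attaining it takes of order $n^{2/(2+d)}$ measurements per query instead of $O(\log n)$.

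## 1 Introduction

Nonparametric regression needs little more than a notion of distance between inputs. In a metric space of Assouad dimension $d$, a Lipschitz function can be learned at the rate $n^{-2/(2+d)}$, and in general no faster (see e.g. [2]). Kpotufe [1] attains this rate with a regressor built on a hierarchy of nets. It does not need to know $d$, places no growth condition on the input distribution, and answers a query with $O(\log n)$ distance computations. Other efficient methods and time-accuracy tradeoffs followed [3, 4].

These methods read distances exactly. Yet data that come only as pairwise information are often noisy: a dissimilarity may be a human judgment, a travel time, or the absence of a link in a network. Such noise is typically *persistent*, meaning that asking about a pair again returns the same answer. When the noise is comparable to the diameter of the space, a single measurement says almost nothing about whether two points are close, and the usual constructions of nets break down.

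This work determines, up to constant factors, what persistent noise costs. For noise of constant order, there are three conclusions.

- The sample size needed for a given risk is of the same order as with exact distances, even for polynomial-time learners.
- Fast evaluation is lost. The optimal risk requires of order $n^{2/(2+d)}$ measurements per query, which is the number of neighbors used by nearest neighbor regression.
- With $M$ training measurements the best risk is of order $M^{-2/(4+d)}$, however many examples are available. If the pairs must be chosen in advance, it is of order $M^{-1/(2+d)}$.

Our theorems also give the exact dependence on larger noise levels, which covers sparse random graphs. They allow measurements whose mean behaves like a power of the distance.

The closest earlier work aims to recover the distances themselves, on manifolds [5, 7] or geodesic spaces [6]. Fefferman, Marty and Ren [6] reach accuracy about $h$ in polynomial time from about $h^{-2d-2}$ points. Huang, Jiradilok and Mossel [8] treat general metric spaces in which every ball of radius $h$ has mass at least $\phi(h)$. They recover all distances to accuracy $O(h)$ once $n\phi(h)h^2\gtrsim\log n$, and show that the logarithm is necessary. Their algorithm uses a search that is exponential in $h^{-2}$, and they ask whether efficiency is possible beyond fixed accuracy. Their theorem needs no doubling condition and has a stronger goal than prediction, so it is not contained in ours. For regression in doubling spaces, we remove the exhaustive search, the mass condition and the logarithm.

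Regression on Euclidean latent position graphs is studied in [9], where the standard rate is obtained in certain regimes. Proximity search with noisy distances is studied in [10], in a model where a pair can be measured repeatedly with fresh noise.

Our regressor follows the net hierarchies of [1, 15], with each net point replaced by a weighted group of nearby examples. Averaging over a cluster to denoise a distance is a standard device [6, 8]. So is classifying new points against a small core in adaptive clustering [11, 12]. We find the groups by a semidefinite program, analyzed with Grothendieck's inequality as in [13], and we reach light regions by first removing heavy ones, as in [14]. The main difficulty in the upper bound is that, without logarithms, points are misrouted with constant probability at the finest scales, and these points enter the construction. The main difficulty in the lower bound is to cover all adaptive choices of pairs when examples, labels and query measurements are unlimited.

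Section 2 states the results. Sections 3 to 5 prove the upper bound, and Section 6 proves the lower bound.

## 2 Detailed overview of results

The examples $(X_i,Y_i)$, $1\le i\le n$, and the query $(X_0,Y_0)$ are i.i.d. The inputs have an arbitrary law $\mu$ on a metric space $(\mathcal X,\rho)$ of diameter at most 1. The outputs lie in the unit ball of a Euclidean space. The learner sees $Y_1,\dots,Y_n$, but never sees an input or a true distance.

**Assouad dimension:** We set $d=\log_2 q$, where $q$ is the least integer $\ge 2$ such that every closed ball is covered by $q$ closed balls of half its radius. Hence $d\ge1$. A ball of radius $R\ge r$ is covered by at most $(4R/r)^d$ balls of radius $r/2$. It therefore contains at most that many points that are pairwise more than $r$ apart.

**Regression function:** The function $f(x)=\mathbb E[Y\mid X=x]$ is $\lambda$-Lipschitz, for an unknown $\lambda$.

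**Measurements:** Each unordered pair $\{i,j\}$ carries one real variable $Z_{ij}$. Given all inputs and outputs, these variables are independent, and the law of $Z_{ij}$ is an unknown symmetric function of $(X_i,X_j)$. We assume that, for some unknown $w_0\in\mathbb R$, the function $w(x,x')=\mathbb E[Z\mid x,x']-w_0$ satisfies

$$\rho(x,x')^\alpha\le w(x,x')\le L\,\rho(x,x')^\alpha,\qquad \mathbb E[Z^2\mid x,x']\le\sigma^2\qquad\text{for all }x,x'. \tag{1}$$

The parameters $\alpha\ge1$, $L\ge1$ and $\sigma\ge3$ are known. The function $w$ need not be continuous, nor a function of $\rho$.

*Examples:* Distances with additive centered noise of bounded variance satisfy (1) with $\alpha=L=1$. Next, suppose that $i$ and $j$ are linked with probability $p\,g(\rho(X_i,X_j))$, where $g:[0,1]\to[0,1]$ is unknown and $c_1u^\alpha\le g(0)-g(u)\le c_2u^\alpha$. The link indicator multiplied by $-1/(pc_1)$ satisfies (1) with $L=c_2/c_1$ and $\sigma^2=O(1/p)$. The choices $g(u)=e^{-u}$ and $g(u)=e^{-u^2}$ give $\alpha=1$ and $\alpha=2$.

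**Budgets:** An $(n,M,T)$-*learner* reads at most $M$ of the $Z_{ij}$, $i,j\ge1$, before the query arrives. It then reads at most $T$ of the $Z_{0i}$ and outputs a prediction $\hat f$. It may be randomized, and each choice of a pair may depend on everything seen so far.

**Excess risk:** We measure performance by

$$\mathbb E\|\hat f-f(X_0)\|^2=\mathbb E\|\hat f-Y_0\|^2-\mathbb E\|f(X_0)-Y_0\|^2 .$$

### 2.1 Algorithm overview

For a target resolution $h$, put

$$N=h^{-d},\qquad k=\sigma^2h^{-2\alpha}. \tag{2}$$

An $h$-net has $O(N)$ points, and about $k$ independent measurements are needed to detect a distance $h$. We reach risk $O(h^2)$ with $O(Nk)$ examples, $O(Nk^2)$ training measurements, and $O(k)$ measurements per query.

**Landmarks:** A landmark is a probability vector spread over many examples that lie, on average, near a common center. The average measurement between a new point and a landmark estimates the distance to that center within a constant factor. We extract a landmark from a pool of examples that are already localized at the previous scale. By the doubling property, a constant fraction of such a pool lies in one ball of the next scale. This is why a convex relaxation suffices.

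**Nets:** At each scale $2^{-j}\ge h$ we grow a net of landmarks. New examples are routed down the hierarchy, and those that no landmark of the current scale accepts form the next pools. The tolerated probability of a routing error at scale $r$ is polynomial in $h/r$, rather than in $1/n$.

**Regressor:** A query is routed in the same way. We predict the average output of the held-out examples that stop at the same landmark. Finally, we aggregate over guesses of $d$.

### 2.2 Computational and prediction performance

For $n,M,T\ge1$, define

$$\Psi=\min\left\{1,\ \left(\frac{\sigma^2}{n}\right)^{\frac{2}{2\alpha+d}}+\left(\frac{\sigma^4}{M}\right)^{\frac{2}{4\alpha+d}}+\left(\frac{\sigma^2}{T}\right)^{\frac1\alpha}\right\}.$$

Let $\Psi_{\rm fix}$ be the same expression with the middle term replaced by $(\sigma^4/M)^{1/(2\alpha+d)}$.

**Theorem 1.** *Let $\alpha\ge1$, $L\ge1$, $\sigma\ge3$ and $n,M,T\ge1$.*

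*(a) There is an $(n,M,T)$-learner, depending only on these parameters, that satisfies*

$$\mathbb E\|\hat f-f(X_0)\|^2\le C(1+\lambda^2)\,\Psi$$

*on every problem as above, where $C$ depends only on $d$, $\alpha$ and $L$. Training takes time polynomial in $n$, and a prediction takes $O(T)$ arithmetic operations.*

*(b) Let $2^d\ge2$ be an integer. There is a problem of Assouad dimension at most $d$, with $\lambda=L=1$ and two-valued measurements, on which every $(n,M,T)$-learner has excess risk at least $10^{-4}\,\Psi$. This holds even for learners that know $(\mathcal X,\rho)$, $\mu$, $f$ and the law of the measurements.*

*(c) If the training pairs must be chosen before any data are seen, then (a) and (b) hold with $\Psi_{\rm fix}$ in place of $\Psi$.*

Take $\alpha=1$ and constant $\sigma$. Then the rate $n^{-2/(2+d)}$ is attainable exactly when $T\gtrsim n^{2/(2+d)}$ and $M\gtrsim n^{(4+d)/(2+d)}$. For a fully observed graph of density $p$, the risk is $O((np)^{-2/(2\alpha+d)})$, with no requirement that the degrees be logarithmic.

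The lower bound is a worst case over spaces, and particular spaces may be easier. The theorem does not describe the gain from vanishing noise. Our constant $C$ is exponential in $d$.

## 3 Landmarks

Until Section 5.2 we treat $d$ as known. Fix an integer $J\ge1$, let $h=2^{-J}$, and define $N$ and $k$ by (2). The letter $C$ denotes constants depending only on $d$, $\alpha$ and $L$. Set

$$A=7\cdot2^\alpha L^2,\qquad \Gamma=100LA,\qquad K=\lceil(4\Gamma^{12})^d\rceil,\qquad \beta=\frac1{2K}.$$

For each level $j$, set

$$r_j=2^{-j},\qquad t_j=r_j^\alpha,\qquad \ell_j=J-j+1,\qquad m_j=\lceil C_0\,\sigma^2\ell_j/t_j^2\rceil .$$

Here $C_0=C_0(d,\alpha,L)$ is a sufficiently large constant, chosen last. Note that $m_j\ge C_0J$ for $1\le j\le J$. In this section we fix such a $j$ and write $r,t,m$ for $r_j,t_j,m_j$.

At level $j$, each measurement $Z$ is clipped to $[-\sigma^2/t,\sigma^2/t]$, and we call the result $\bar Z$. Since $|Z-\bar Z|\le tZ^2/(4\sigma^2)$, clipping moves the mean by at most $t/4$.

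Condition on the inputs and on the measurements read so far. Let $\xi=\sum_e\omega_e(\bar Z_e-\mathbb E\bar Z_e)$ be a sum over distinct unread pairs, with $\sum_e|\omega_e|\le1$ and $\max_e|\omega_e|\le1/s$. Its variance is at most $\sigma^2/s$, and its terms are bounded by $2\sigma^2/(ts)$. Bernstein's inequality gives

$$\Pr(|\xi|>u)\le2\exp\left(-\frac{s\,u\min(u,t)}{4\sigma^2}\right). \tag{3}$$

For probability vectors $\nu,\nu'$ on the examples, write $w(\nu,\nu')=\sum_{a,b}\nu_a\nu'_b\,w(X_a,X_b)$. We identify a point with the unit mass on it.

### 3.1 Extraction

A *pool* is a set of $m$ examples, no pair of which has been read. We read all its pairs and put $\bar Z_{aa}=0$. For $m\times m$ matrices, write $\langle H\rangle_G=(\beta m)^{-2}\sum_{a,b}H_{ab}G_{ab}$. We compute a feasible $\hat G$ whose value is within $t$ of the optimum of

$$\text{minimize }\langle\bar Z\rangle_G\quad\text{subject to}\quad G\succeq0,\quad 0\le G_{ab}\le1,\quad \sum_{a,b}G_{ab}=\beta^2m^2 .$$

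Call a row of $\hat G$ *heavy* if its sum is at least $\beta^2m/2$. The heavy rows carry at least half of the total sum. Normalize each heavy row to a probability vector, and let $\nu$ be the one that minimizes $\nu^\top\bar Z\nu$.

This defines a level-$j$ *landmark* $v$, with weights $\nu$ and *score* $z_v=\nu^\top\bar Z\nu$. Its weights satisfy $\|\nu\|_\infty\le2/(\beta^2m)$.

**Lemma 1** (Extraction). *Fix the inputs of a pool. With probability at least $1-K^{-6J}$, both of the following hold.*

*(i) $|z_v-w_0-w(\nu,\nu)|\le t$.*

*(ii) If at least $\beta m$ points of the pool are pairwise within distance $r$, then $z_v\le w_0+At$.*

*Proof.* Let $\Xi_{ab}=\bar Z_{ab}-\mathbb E\bar Z_{ab}$ for $a\ne b$, and let $\Xi_{aa}=-w_0$. Every entry $\bar Z_{ab}$ is then within $t/4$ of $w_0+w(X_a,X_b)+\Xi_{ab}$. Also $|w_0|\le\sigma$, by (1) with $x=x'$.

For $x,y\in\{\pm1\}^m$, apply (3) to $\binom m2^{-1}\sum_{a<b}x_ay_b\Xi_{ab}$, with $u=\beta^4t/16$. For large $C_0$, the total failure probability over all $x,y$ is at most

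$$2\cdot4^m\exp\left(-\binom m2\frac{u^2}{4\sigma^2}\right)\le e^{-m}\le K^{-6J}.$$

Outside this event,

$$\|\Xi\|_{\infty\to1}:=\max_{x,y\in\{\pm1\}^m}x^\top\Xi y\le m^2u+m\sigma\le\beta^4m^2t/8 .$$

Every normalized heavy row $\eta$ then has $|\eta^\top\Xi\eta|\le\|\eta\|_\infty^2\|\Xi\|_{\infty\to1}\le t/2$. Hence

$$|\eta^\top\bar Z\eta-w_0-w(\eta,\eta)|\le t, \tag{4}$$

which proves (i).

A feasible $G$ is the Gram matrix of vectors of norm at most 1. For such a matrix, Grothendieck's inequality gives $|\sum_{a,b}\Xi_{ab}G_{ab}|\le2\|\Xi\|_{\infty\to1}$. Therefore

$$|\langle\bar Z\rangle_G-w_0-\langle w\rangle_G|\le t/2 .$$

Let $S$ be the set of points in (ii). The matrix $G=(\beta m/|S|)^2\mathbf 1_S\mathbf 1_S^\top$ is feasible and has $\langle w\rangle_G\le Lt$. It follows that $\langle w\rangle_{\hat G}\le Lt+2t\le3Lt$.

Since $w\ge0$ and the heavy rows carry half of the sum, some heavy row $a$, normalized to $\eta$, has $w(X_a,\eta)\le6Lt$. By (1) and the triangle inequality,

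$$w(x,x')\le2^{\alpha-1}L\,\big(w(x,X_a)+w(X_a,x')\big).$$

Thus $w(\eta,\eta)\le6\cdot2^\alpha L^2t$. By (4), $z_v\le\eta^\top\bar Z\eta\le w_0+At$. $\square$

### 3.2 Distance estimates

Call a level-$j$ landmark $v$ *tight* if $w(\nu,\nu)\le4At_j$. Its *center* $c_v$ is a point of its pool that minimizes $w(\cdot,\nu)$. For a tight landmark, $w(c_v,\nu)\le4At_j$. Centers appear only in the analysis.

We split the pool of each landmark into two parts of $\nu$-weight at least $1/3$, and normalize $\nu$ on each part. This gives a *first half* and a *second half*, both with weights at most $6/(\beta^2m_j)$. First halves are used to route points, and second halves to compare landmarks. As a result, the measurements that brought a point into a pool are never used to check that pool's landmark.

Each level will have a *baseline* $z_j$, which is an estimate of $w_0$. We call it *valid* if $w_0-t_j\le z_j\le w_0+At_j$. At level $j$ we make two kinds of estimates, both of the form

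$$\hat\rho=\max(S,t)^{1/\alpha},\qquad S=\sum_{a,b}\eta_a\eta'_b\bar Z_{ab}-z_j .$$

- For $\hat\rho(x,v)$, between a new point and a level-$j$ landmark, $\eta$ is the unit mass on the point and $\eta'$ is the first half of $v$.
- For $\hat\rho(v,v')$, between a level-$j$ landmark and another landmark of level $j$ or $j-1$, the vectors $\eta$ and $\eta'$ are their second halves.

Regard a point as its own center. Let $\varrho$ be the larger of $r$ and the distance between the two centers. The estimate is *accurate* if $\varrho/\Gamma\le\hat\rho\le\Gamma\varrho$.

**Lemma 2** (Accuracy). *Suppose that the baseline is valid, the landmarks involved are tight, and the pairs involved are unread. Given the inputs and all earlier measurements, $\hat\rho(x,v)$ is inaccurate with probability at most $K^{-6\ell_j\varrho/r}$, and $\hat\rho(v,v')$ is inaccurate with probability at most $K^{-6J}$.*

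*Proof.* A half $\eta$ of a tight level-$i$ landmark with center $c$ satisfies

$$\sum_a\eta_a\rho(c,X_a)^\alpha\le12At_i\le(12Ar_i)^\alpha.$$

Let $\bar\rho=\big(\sum_{a,b}\eta_a\eta'_b\,\rho(X_a,X_b)^\alpha\big)^{1/\alpha}$. By Minkowski's inequality, $\bar\rho$ is within $36Ar$ of the distance between the centers. Moreover,

$$\bar\rho^\alpha\le w(\eta,\eta')\le L\bar\rho^\alpha,\qquad |S-w(\eta,\eta')-\xi|\le2At,$$

where $\xi$ is a centered sum as in (3).

Suppose that $|\xi|\le u:=(\varrho/4)^\alpha$. Then $S\le L(37A\varrho)^\alpha+(2A+1)\varrho^\alpha\le(\Gamma\varrho)^\alpha$, so $\hat\rho\le\Gamma\varrho$. If $\varrho\le\Gamma r$, then $\hat\rho\ge r\ge\varrho/\Gamma$. If $\varrho>\Gamma r$, then $\bar\rho\ge\varrho/2$ and $2At\le\frac14(\varrho/2)^\alpha$. This gives $S\ge\frac14(\varrho/2)^\alpha$, so $\hat\rho\ge\varrho/8$. In both cases the estimate is accurate.

We have $u\min(u,t)\ge16^{-\alpha}t^2\varrho/r$. By (3),

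$$\Pr(|\xi|>u)\le2\exp\left(-\frac{s\,t^2}{4\cdot16^\alpha\sigma^2}\cdot\frac\varrho r\right).$$

For $\hat\rho(x,v)$ we may take $s=\beta^2m/6$. For $\hat\rho(v,v')$ we may take $s=(\beta^2/6)^2m\,C_0J$. Since $mt^2/\sigma^2\ge C_0\ell_j$, both claims follow for large $C_0$. $\square$

## 4 The hierarchy of nets

### 4.1 Data structure

Level 0 is a set $\mathbf Q_0$ consisting of a single root. Level $j\ge1$ is a set $\mathbf Q_j$ of level-$j$ landmarks, each with a parent in $\mathbf Q_{j-1}$.

**Range sets:** Each $u\in\mathbf Q_{j-1}$ has a set of neighbors $\mathbf R(u)\subset\mathbf Q_{j-1}$ that contains $u$. Its *candidate list* $\mathbf C(u)$ consists of the members of $\mathbf Q_j$ whose parent is in $\mathbf R(u)$, in order of insertion.

**Routing:** A point starts at the root. From $u\in\mathbf Q_{j-1}$ it moves to the first $v\in\mathbf C(u)$ with $\hat\rho(x,v)\le\Gamma^4r_j$. If there is no such $v$, it *stops* at $u$. A point that reaches level $J$ stops there.

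The levels $j=1,\dots,J$ are built in turn, with batch sizes $n_j=\lceil2m_j\,5^{\ell_j}(4/r_j)^d\rceil$.

---

**Procedure** `buildLevel`$(j)$

Start with $\mathbf Q_j=\emptyset$, and perform $K+1$ rounds of steps 1 to 3.

1. Route $n_j$ unused examples through the current structure. For each $u\in\mathbf Q_{j-1}$ at which at least $m_j$ of them stop, take the first $m_j$ as a pool and extract a landmark. This is the *proposal* of $u$.
2. In the first round only, set $z_j$ to the smallest score of a proposal.
3. Take the proposals one at a time. Insert the proposal $v$ of $u$ into $\mathbf Q_j$, with parent $u$, if it passes these tests in order:
   - (T1) $z_v\le z_j+2At_j$.
   - (T2) Either $j=1$, or $\hat\rho(v,u)\le\Gamma^7r_j$.
   - (T3) $\hat\rho(v,v')>\Gamma r_j$ for every $v'$ currently in $\mathbf C(u)$.

After the last round, for each $v\in\mathbf Q_j$ with parent $u$, set

$$\mathbf R(v)=\{v\}\cup\{v'\in\mathbf C(u)\setminus\{v\}:\hat\rho(v,v')\le\Gamma^{10}r_j\}.$$

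---

We *abort* if a first round yields no proposal, or if a candidate list would exceed $K$ members. The estimate between two given landmarks is computed at most once and then stored.

An example is routed only once, before it can join a pool, and routing measures it only against first halves of earlier landmarks. Hence every extraction and every newly computed estimate uses unread pairs, as Lemmas 1 and 2 require.

### 4.2 Packing and covering

Give the root an arbitrary center. The *home* of $v\in\mathbf Q_j$ is the ball $B(c_v,\Gamma^5r_j)$. For a new point $X\sim\mu$, let $V_j$ be the member of $\mathbf Q_j$ that it visits, if there is one. Probabilities concerning $X$ are taken over $X$ and its measurements, with the structure and the inputs stored in it held fixed.

**Lemma 3** (Nets). *Suppose that $\mathcal X$ has Assouad dimension at most $d$. With probability at least $1-h^2$, the construction does not abort and the following hold for $1\le j\le J$.*

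*(a) The baseline $z_j$ is valid, and the members of $\mathbf Q_j$ are tight. Their centers are more than $r_j$ apart, and each is within $\Gamma^8r_j$ of its parent's center.*

*(b) For $v\in\mathbf Q_j$, the set $\mathbf R(v)$ contains every $v'\in\mathbf Q_j$ with $\rho(c_v,c_{v'})\le\Gamma^9r_j$, and none with $\rho(c_v,c_{v'})>\Gamma^{11}r_j$.*

*(c) Let $O_j$ be the event that $X$ reaches level $j$ and lies outside the home of $V_j$. Then $\mathbb E[\rho(X,c_{V_j})^2;\,O_j]\le K^{1-6\ell_j}r_j^2$. In particular, $\Pr(O_j)\le K^{1-6\ell_j}$.*

*(d) The point $X$ stops at level $j-1$ with probability at most $2\cdot5^{-\ell_j}$.*

*Proof.* Consider a round at level $j$ and a node $u\in\mathbf Q_{j-1}$. Call $x\in\mathcal X$ *stray* if it lies outside the home of $u$, or within $\Gamma^3r_j$ of the center of a landmark that is in $\mathbf C(u)$ when the round starts. Let $p_u$ be the probability that a point routed in this round stops at $u$. Let $p'_u$ be the probability that it stops at $u$ and is stray. Call $u$ *productive* in this round if

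$$p_u\ge2m_j/n_j\qquad\text{and}\qquad p'_u\le\beta^2p_u/8 .$$

*Failures.* We exclude three kinds of events.

- A productive node receives fewer than $m_j$ points, or its pool contains more than $\beta^2m_j/4$ stray points.
- A conclusion of Lemma 1 fails for some pool.
- An estimate between two tight landmarks, made with a valid baseline, is inaccurate.

Given the history before a round, the routed points and their routes are i.i.d. By the bounds of Chernoff and Hoeffding, an event of the first kind has conditional probability at most $e^{-m_j/4}+e^{-\beta^4m_j/32}\le K^{-6J}$. Lemmas 1 and 2 give the same bound for the other two kinds.

Every node has at most $K$ children, so there are at most $K^J$ nodes at levels $0,\dots,J-1$. Each accounts for at most $(K+1)(2K+3)\le K^3$ events. The total failure probability is thus at most $K^{J+3-6J}\le h^2$.

We now assume that no failure occurs and argue by induction on $j$. Claims (b) and (c) hold trivially at level 0.

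*Unproductive nodes.* Define

$$\theta_u=\frac{2m_j}{n_j}+\frac8{\beta^2}\Big(\Pr(V_{j-1}=u,\ O_{j-1})+K^{-6\ell_j}\Pr(V_{j-1}=u)\Big).$$

This quantity does not depend on the round. A point within $\Gamma^3r_j$ of a candidate's center can stop at $u$ only if its estimate against that candidate is inaccurate. Hence

$$u\text{ is not productive}\quad\Longrightarrow\quad p_u\le\theta_u. \tag{5}$$

This holds in the first round, because the candidate lists are empty. By Lemma 2, it holds in later rounds once we know that $z_j$ is valid and the inserted landmarks are tight, which we show next.

By (a) at the previous level, $|\mathbf Q_{j-1}|\le(4/r_j)^d$. By (c) at the previous level, $\Pr(O_{j-1})\le K^{-6\ell_j}$. Therefore

$$\sum_u\theta_u\le5^{-\ell_j}+64K^{2-6\ell_j}\le2\cdot5^{-\ell_j}. \tag{6}$$

*The baseline.* At least half of the pool of a productive node lies in that node's home, which is covered by $K$ balls of radius $r_j/2$. So $\beta m_j$ points of the pool are pairwise within $r_j$. By Lemma 1(ii), its proposal has score at most $w_0+At_j$.

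In the first round, (d) at the earlier levels gives $\sum_up_u\ge1-2\sum_{i\ge1}5^{-i}=1/2$. By (5) and (6), some node is productive. All scores are at least $w_0-t_j$ by Lemma 1(i). Hence $z_j$ is valid.

It follows that the proposal of a productive node always passes (T1). By Lemma 1(i), every proposal that passes (T1) is tight. All estimates between landmarks are therefore accurate.

*Claims (a) and (b).* Let $v$ be a proposal of $u$ that passes (T1) and (T2). Then $\rho(c_v,c_u)\le\Gamma^8r_j$; for $j=1$ this follows from the bound on the diameter. Suppose that $v'\in\mathbf Q_j$ has $\rho(c_v,c_{v'})\le\Gamma^9r_j$. The center of its parent is then within $(\Gamma^9+2\Gamma^8)r_j\le\Gamma^9r_{j-1}$ of $c_u$. By (b) at the previous level, $v'\in\mathbf C(u)$.

In particular, if $\rho(c_v,c_{v'})\le r_j$, then (T3) rejects $v$. This proves (a). The same inclusion, together with the accuracy of the estimates, proves (b).

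The centers in $\mathbf C(u)$ are more than $r_j$ apart, and lie within $\Gamma^{11}r_{j-1}+\Gamma^8r_j\le\Gamma^{12}r_j$ of $c_u$. So $|\mathbf C(u)|\le K$, and we do not abort.

*Claim (c).* Fix a point $x$ that has reached $u$, and let $v\in\mathbf C(u)$ have $\rho(x,c_v)=yr_j$ with $y>\Gamma^5$. The point can move to $v$ only if $\hat\rho(x,v)$ is inaccurate. By Lemma 2, the contribution of $v$ to the expectation is at most $y^2r_j^2K^{-6\ell_jy}\le r_j^2K^{-6\ell_j}$. Sum over the at most $K$ candidates, and average over $x$ and $u$.

*Claim (d).* We show that $\mathbf C(u)$ grows in every round in which $u$ is productive. Let $v$ be the proposal of $u$, with weights $\nu$. The stray points have total weight at most $(\beta^2m_j/4)\|\nu\|_\infty\le1/2$. Since $w(c_v,\nu)\le4At_j$, some point $x$ that is not stray has $w(c_v,x)\le8At_j$. Thus $\rho(c_v,x)\le\Gamma r_j$. It follows that

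$$\rho(c_v,c_u)\le(2\Gamma^5+\Gamma)r_j\le\Gamma^6r_j,\qquad \rho(c_v,c_{v'})>(\Gamma^3-\Gamma)r_j>\Gamma^2r_j$$

for every $v'$ that was in $\mathbf C(u)$ when the round started. So $v$ passes (T1) and (T2), and it passes (T3) against all those $v'$. Either $v$ is inserted, or it is rejected because of a landmark that joined $\mathbf C(u)$ during this round. In both cases the list grows.

There are $K+1$ rounds and $|\mathbf C(u)|\le K$, so $u$ is unproductive in some round. In that round, $p_u\le\theta_u$. Adding candidates can only decrease the probability of stopping at $u$. Claim (d) now follows from (6). $\square$

## 5 Risk analysis

### 5.1 Known dimension

After building the hierarchy, route $n'=\lceil N/h^2\rceil$ unused examples. At each node $v$, store the average $\bar Y_v$ of the outputs of those that stop there, with $\bar Y_v=0$ if there are none. Route the query, and predict $\bar Y_V$, where $V$ is the node at which it stops. If the construction aborted, predict 0.

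**Lemma 4** (Cost). *On every input, this procedure uses at most $CNk$ examples, $CNk^2$ training measurements, and $Ck$ measurements per query.*

*Proof.* Since $\alpha\ge1$ and $d\ge1$,

$$m_j\le Ck\,\ell_j4^{-(J-j)},\qquad n_j\le CNk\,\ell_j(5/8)^{J-j}.$$

Also $n'\le CNk$. Summing over levels and rounds bounds the number of examples.

Routing one point takes at most $K\sum_jm_j\le Ck$ measurements. A level-$j$ proposal needs at most $m_j^2$ measurements inside its pool. It also needs at most $2K+1$ estimates against other landmarks, each costing at most $m_j\max_im_i$. Charging these to the $m_j$ points of its pool adds $Ck$ per example. $\square$

**Lemma 5** (Integrated excess risk). *If $\mathcal X$ has Assouad dimension at most $d$, the excess risk of this procedure is at most $C(1+\lambda^2)h^2$.*

*Proof.* The loss is at most 4, so the exceptional event of Lemma 3 contributes at most $4h^2$. Fix a structure that satisfies the conclusions of that lemma. Split according to the level at which $X$ stops, and according to whether it lies in the home of $V$. Since $r_j^2=4^{J-j}h^2$, claims (c) and (d) give

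$$\mathbb E\rho(X,c_V)^2\le\Gamma^{10}h^2+2\Gamma^{10}\sum_{j=0}^{J-1}5^{-(J-j)}r_j^2+\sum_{j=1}^JK^{1-6\ell_j}r_j^2\le Ch^2 .$$

Let $g(v)=\mathbb E[f(X)\mid V=v]$. Routing is independent of $Y$ given $X$, so we also have $g(v)=\mathbb E[Y\mid V=v]$. By orthogonality,

$$\mathbb E\|\bar Y_V-f(X)\|^2=\mathbb E\|\bar Y_V-g(V)\|^2+\mathbb E\|g(V)-f(X)\|^2 .$$

The second term is at most $\mathbb E\|f(c_V)-f(X)\|^2\le C\lambda^2h^2$.

For the first term, let $\pi_v=\Pr(V=v)$, and let $b_v$ be the binomial number of held-out examples that stop at $v$. We use the bound $\mathbb E[\mathbb 1_{\{b_v>0\}}/b_v]\le2/(n'\pi_v)$ (Lemma 4.1 of [16]). The contribution of $v$ is at most

$$\pi_v\left(\mathbb E\frac{\mathbb 1_{\{b_v>0\}}}{b_v}+(1-\pi_v)^{n'}\right)\le\frac3{n'} .$$

By Lemma 3(a) there are at most $CN$ nodes. So the first term is at most $CN/n'\le Ch^2$. $\square$

### 5.2 Adapting to the dimension

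*Proof of Theorem 1(a).* Let $T'=\min(T,\sqrt M)$. For integers $q\ge2$, let $\omega_q=1/(q(q-1))$; these weights sum to 1.

For each $q$, run the procedure of Section 5.1 on its own examples, with $d$ replaced by $\log_2q$. Use the largest $J\ge1$ for which the three bounds of Lemma 4 are at most $\omega_qn/2$, $\omega_qM/2$ and $\omega_qT'$. Call the resulting predictor $\hat f_q$. If no $J$ fits, which is the case for all but finitely many $q$, let $\hat f_q=0$.

We may assume that $\Psi<1$, and hence that $M>\sigma^4$. Replacing $T$ by $T'$ then changes $\Psi$ by at most a constant factor, because

$$(\sigma^2/\sqrt M)^{1/\alpha}\le(\sigma^4/M)^{2/(4\alpha+d)}.$$

Take $q=2^d$. If some $J$ fits, maximality and (2) give $4^{-J}\le C\Psi$. If none fits, then $\Psi\ge1/C$. In either case, using Lemma 5, the excess risk of $\hat f_q$ is at most $C(1+\lambda^2)\Psi$.

We combine the predictors by the progressive mixture rule [17]. Evaluate all of them on $s=\lfloor\min(n,\sqrt M)/2\rfloor$ unused examples, at a cost of at most $sT'\le M/2$ measurements. Let $\mathcal L_{q,i}$ be the total squared error of $\hat f_q$ on the first $i$ of these examples, and set

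$$W_i=\sum_q\omega_qe^{-\mathcal L_{q,i}/8},\qquad \hat f^{(i)}=\frac1{W_i}\sum_q\omega_qe^{-\mathcal L_{q,i}/8}\hat f_q,\qquad \hat f=\frac1{s+1}\sum_{i=0}^s\hat f^{(i)} .$$

Regard the query as example $s+1$. Given the structures, these $s+1$ examples and their measurements are i.i.d. For $\|y\|\le1$, the map $a\mapsto e^{-\|a-y\|^2/8}$ is concave on the unit ball. Hence the squared error of $\hat f^{(i)}$ on example $i+1$ is at most $8\ln(W_i/W_{i+1})$. For every $q$, these errors therefore sum to at most $\mathcal L_{q,s+1}+8\ln(1/\omega_q)$. Taking expectations and using convexity,

$$\mathbb E\|\hat f-Y_0\|^2\le\mathbb E\|\hat f_q-Y_0\|^2+\frac{8\ln(1/\omega_q)}{s+1}.$$

Since $1/(s+1)\le2/\min(n,\sqrt M)\le2\Psi$, the risk bound follows.

All three budgets are respected. There are at most $n$ semidefinite programs. Each has order $m_j\le n$, coefficients bounded by $m_j$, and required accuracy $t_j\ge1/m_j$. So training takes polynomial time. A prediction uses $O(1)$ arithmetic operations per measurement. $\square$

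*Proof of the upper bound in Theorem 1(c).* Keep $\tilde n=\min(n,\lfloor\sqrt M\rfloor)$ examples, and read all their pairs. Run the learner above on these stored values, with budgets $(\tilde n,\tilde n^2,T)$. When $\tilde n\ge\sigma^2$, the middle term of its bound is at most the first term, $(\sigma^2/\tilde n)^{2/(2\alpha+d)}$. This gives the bound with $\Psi_{\rm fix}$. When $\tilde n<\sigma^2$, the claim is trivial. $\square$

## 6 Lower bound

Let $h=2^{-I}$ with $I\ge1$, let $q=2^d$, and define $N$ and $k$ by (2).

### 6.1 A hard problem

**The space:** A point is a pair $(c,b)$. Its *cell* $c$ is a word of length $I$ on $q$ letters, so there are $N$ cells. Its *signs* are $b=(b^1,b^2)\in\{\pm1\}^2$. Points in different cells are at distance $2^{-i}$, where $i$ is the length of the longest common prefix of their words. Within a cell, the distance is given by

$$\rho^\alpha=(h/2)^\alpha\,\mathbb 1_{\{b^1\ne b'^1\}}+(h/4)^\alpha\,\mathbb 1_{\{b^2\ne b'^2\}} .$$

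Each cell is an $\ell_\alpha$ rectangle of diameter less than $h$, and distinct cells are at least $2h$ apart. So $\rho$ is a metric of diameter 1.

A ball of radius $R\ge2h$ consists of all points with a given proper prefix. The $q$ one-letter extensions of that prefix cover it by sets of diameter at most $R/2$. A ball of radius $R<2h$ lies in one cell. If $R\ge h/2$, two balls of radius $R/2$ cover that cell. If $R<h/2$, the ball has at most two points. Hence the Assouad dimension is at most $d$.

**The distribution:** The input is uniform. The output $Y\in\{\pm1\}$ has mean $f(c,b)=hb^1b^2/8$, which is 1-Lipschitz. Given its output and its cell, each of a point's two signs is still uniform. This is the reason for using a parity: outputs alone will not make an example useful for locating the query.

**The measurements:** Let $p=4/\sigma^2<1/2$. Link each pair with probability $p(1-\rho^\alpha/2)$, and let $Z$ be the link indicator multiplied by $-2/p$. Then (1) holds with $w_0=-2$ and $L=1$.

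Between different cells, the link probability does not depend on the signs. Within a cell, it has the form

$$\bar p+\tau_1b^1b'^1+\tau_2b^2b'^2,\qquad \bar p\in[p/2,p],\quad 0\le\tau_1,\tau_2\le ph^\alpha/8 .$$

Consider an unread pair within a cell, and suppose that $(b^1b'^1,b^2b'^2)$ has conditional mean $y\in\mathbb R^2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the conditional law $P$ of the link satisfies

$$\mathrm{KL}\big(P\,\|\,\mathrm{Ber}(\bar p)\big)\le\frac{(\tau_1y_1+\tau_2y_2)^2}{\bar p(1-\bar p)}\le\frac{\|y\|^2}{2k}\le\frac1k . \tag{7}$$

### 6.2 Information about the query

Write $X_i=(c_i,b_i)$. We may assume that the learner never reads a pair twice. Let $\mathcal F$ consist of its random seed, the outputs $Y_1,\dots,Y_n$, and the cells $c_1,\dots,c_n$. Let $\mathcal F'$ consist of $\mathcal F$ and the training measurements.

Let $M'$ be the number of training measurements whose two points lie in the same cell. Let $\mathcal I$ be the mutual information between $b_0$ and the query measurements, conditional on $(\mathcal F',c_0)$.

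**Lemma 6** (Information). *Every $(n,M,T)$-learner satisfies*

$$\mathcal I\le\min\left\{\frac Tk,\ \frac n{Nk},\ \frac{2\,\mathbb EM'}{Nk^2}\right\}.$$

*Proof.* *Training.* Given $\mathcal F$, the signs $b_1,\dots,b_n$ are independent, with laws $\pi_i$ whose two coordinates are each uniform. For a cell $c$, let $\Phi_c$ be the divergence of the law of $(b_i)_{i\ge1:\,c_i=c}$ given $\mathcal F'$ from the product of the corresponding $\pi_i$.

Divergence from a product measure is superadditive. So $\mathbb E\sum_c\Phi_c$ is at most the mutual information between $(b_1,\dots,b_n)$ and the training measurements, given $\mathcal F$. Expand this information by the chain rule. A measurement between different cells contributes zero. A measurement within a cell contributes at most $1/k$, by (7) with the signs fixed. Since $c_0$ is uniform and independent of $\mathcal F'$,

$$\mathbb E\,\Phi_{c_0}\le\frac{\mathbb EM'}{Nk}. \tag{8}$$

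*Evaluation.* Suppose that step $s$ reads the pair $\{0,i_s\}$. Call the step a *probe* if $c_{i_s}=c_0$. Let $\mathcal G_s$ consist of $\mathcal F'$, $c_0$, $b_0$, the earlier query measurements, and the signs of the examples probed earlier. Put $y_s=\mathbb E[b_{i_s}\mid\mathcal G_s]$.

In the chain rule for $\mathcal I$, only probes contribute. The contribution of a probe is at most the expected divergence from $\mathrm{Ber}(\bar p)$ of its law given the past and $b_0$. By convexity, this can only increase when we condition on $\mathcal G_s$. So (7) gives

$$\mathcal I\le\frac1{2k}\,\mathbb E\sum_{s\text{ probe}}\|y_s\|^2 . \tag{9}$$

We have $\|y_s\|^2\le2$. The number of probes is at most $T$, and its expectation is at most $n/N$. This proves the first two bounds.

For the third, apply Pinsker's inequality to each coordinate of $b_{i_s}$. Both coordinates are uniform under $\pi_{i_s}$, so

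$$\|y_s\|^2\le4D_s,\qquad D_s:=\mathrm{KL}\big(\mathrm{law}(b_{i_s}\mid\mathcal G_s)\,\|\,\pi_{i_s}\big).$$

Fix $(\mathcal F',c_0,b_0)$. Consider the channel that takes the signs of the examples in cell $c_0$, runs the evaluation, and records every answer. Just before the answer to each probe, it also records $b_{i_s}$. Feed this channel either the true conditional law of the signs or the product of the $\pi_i$.

Under the product law, each newly probed $b_{i_s}$ has conditional law $\pi_{i_s}$, because no example is probed twice. The answers have the same conditional laws in both cases. By the chain rule, the divergence between the two records is the conditional expectation of $\sum_{s\text{ probe}}D_s$. By data processing, it is at most $\Phi_{c_0}$.

Substituting into (9) gives $\mathcal I\le(2/k)\,\mathbb E\Phi_{c_0}$, and (8) completes the proof. $\square$

*Proof of Theorem 1(b) and of the lower bound in (c).* Let $\varepsilon^2$ be the largest of the three terms in $\Psi$, capped at 1. Then $\varepsilon^2\ge\Psi/3$. Choose $h=2^{-I}$ in $(\varepsilon/4,\varepsilon/2]$. By (2), at least one of the following holds:

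$$n\le Nk/4,\qquad M\le Nk^2/8,\qquad T\le k/4 .$$

Since $M'\le M$, Lemma 6 gives $\mathcal I\le1/4$.

Let $y$ be the conditional mean of $b_0^1b_0^2$ given $\mathcal F'$, $c_0$ and the query measurements. These include everything the learner has seen. The variable $b_0$ is uniform and independent of $(\mathcal F',c_0)$, so Pinsker's inequality gives $\mathbb Ey^2\le2\mathcal I\le1/2$. Therefore

$$\mathbb E\,|\hat f-f(X_0)|^2\ge\frac{h^2}{64}\,(1-\mathbb Ey^2)\ge\frac{h^2}{128}\ge10^{-4}\,\Psi .$$

If the training pairs are chosen in advance, each falls within one cell with probability $1/N$. Thus $\mathbb EM'\le M/N$, and the middle condition can be replaced by $M\le N^2k^2/8$. The same argument then gives the bound with $\Psi_{\rm fix}$. $\square$
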